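# The Best and Worst-case Boundedly Rational User Equilibrium: An approximation scheme for large grid-like networks with application to the Network Design Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

When travelers accept any route within an indifference band of the cheapest one, a traffic network has a range of possible total travel times. We show that both ends of this range can be approximated globally, to any fixed relative accuracy, in quasi-polynomial time on grid-like networks. We assume BPR latencies with uniformly comparable coefficients, bounded tolls, and a demand that can be routed with bounded link flows and gives a mean link flow bounded away from zero. Routes are not enumerated, and there is no bound on trip lengths or on the number of origin-destination pairs. For $m$ links, accuracy $\delta$ and bands at most $\bar\varepsilon$, the running time is $\exp((\bar\varepsilon\log m/\delta)^{O(1)})$ times a polynomial. The same guarantee holds for risk-prone second-best toll pricing and budgeted network design, including their classical Wardrop versions. If routes may revisit nodes, the minimization results extend to bands proportional to trip length. The exact worst-case problem is NP-hard on these networks, and without the geometric assumptions it is NP-hard to approximate within some constant factor.

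*Keywords:* Bounded rationality; Static traffic assignment; Indifference band; Network Design Problem; Approximation scheme

## 1. Introduction

A planner who evaluates a policy with the Wardrop equilibrium obtains one number. That number presumes that every driver takes a cheapest route. In the *Boundedly Rational User Equilibrium* (BRUE) of Mahmassani and Chang (1987), drivers tolerate an extra cost up to an *indifference band*. Many traffic patterns then qualify as equilibria, and the single number becomes an interval.

*The Best and Worst-case BRUE.*

Lou et al. (2010) studied the two ends of this interval and used them to design tolls. Eikenbroek et al. (2018) wrote both ends as bilevel programs and proved that their values are continuous in the band and the tolls. They regarded an efficient method for these programs as essential for policy evaluation. Because of nonconvexity and multiple local optima, they concluded that a global solution on large networks is out of reach.

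We show that size alone does not prevent a global approximation, provided that the network has the geometry of a street system.

*Results.*

We call a network *grid-like* if its neighborhoods grow at a bounded rate and traffic can spread out between any two nodes. This class includes square grids with bounded local irregularities, such as one-way streets and overpasses. We also assume BPR latencies with comparable coefficients, bounded tolls, and a demand commensurate with the network. Assumption 1 gives the precise conditions.

Under these conditions, Theorem 11 approximates the Best-case BRUE, the Worst-case BRUE and the optimal risk-prone toll within a factor $1\pm\delta$. For fixed $\delta$ it takes quasi-polynomial time whenever the bands, measured in link travel times, are at most polylogarithmic in the network size. Every simple path is available to travelers, and every link may have its own toll. Theorem 12 allows bands proportional to trip length for the two minimization problems, if routes may revisit nodes. Corollary 13 treats capacity expansion and toll location under a budget.

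These are complexity results. The exponents are large, and we do not claim a practical algorithm.

*Towards a global solution.*

One cannot simply solve districts separately. Long trips cross many districts, and a local change in travel times can attract traffic from far away. We therefore describe each trip at all length scales, recording its position only roughly at the large scales. We then fix the costs on thin strips between districts and solve the resulting discrete problem by dynamic programming.

The outcome violates the equilibrium conditions slightly. We use it to define the route parameter $\rho$ in the lower-level problem of Eikenbroek et al. (2018). Every solution of that problem is an exact BRUE for the original band. We prove that it has nearly the predicted link flows, with a bound on the mean error that is independent of the network size.

*Related literature.*

Di et al. (2013, 2016) describe the BRUE set and study its tolling problem through subsets of routes. For a multiplicative band, Basu et al. (2017) prove that the best-case problem is NP-hard. Cheng and Jiang (2026) give tight a priori bounds on the distance between approximate and exact equilibrium costs. Such bounds do not locate the range of a given instance.

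For the Network Design Problem (NDP) under Wardrop behavior, hardness of approximation on general networks is due to Roughgarden (2006), Bhaskar et al. (2014) and Gairing et al. (2017). Bhaskar et al. give a fully polynomial approximation scheme for series-parallel networks with one origin-destination pair. Fotakis et al. (2012) approximate the best subnetwork when there are polynomially many short routes. The global method of Wang and Lo (2010) relies on mixed-integer programming, and the scalable method of Guo et al. (2024) is local. We know of no earlier approximation scheme for these problems on two-dimensional grids, even with band zero.

Several of our tools are borrowed. Dynamic programming over coarsened positions follows Arora (1998) and Talwar (2004). Recursive halving of walks goes back to Savitch (1970), and region growing to Awerbuch (1985). Our treatment of congested links adapts the truncation method of Acerbi and Fusco (1984) and the self-improvement argument of Gehring (1973).

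Section 2 formulates the problem. Section 3 shows how to repair approximate equilibria, and Section 4 constructs the discrete problem. Section 5 contains the main theorems. Section 6 gives examples and the hardness results.

## 2. Problem formulation

### 2.1. Static traffic assignment

Let $G=(V,E)$ be a strongly connected directed network with $m$ links. Each origin-destination (OD) pair $k\in\mathcal K\subseteq V\times V$ has distinct endpoints, demand $d_k>0$ and route set $\mathcal P_k$. In the *path model*, which is the usual one, $\mathcal P_k$ consists of all simple directed paths for $k$. In the *walk model* it consists of all directed walks.

A feasible flow $(f,x)$ distributes each $d_k$ over finitely many routes, with route flows $f_p$ and link flows $x_e$. Link traversals are always counted with multiplicity. Link $e$ has latency $l_e(x_e)$, and the total travel time is
$$s(x)=\sum_e x_el_e(x_e).$$

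For a vector $c\ge0$ of link costs, $c(p)$ is the cost of walk $p$. We write $\operatorname{dist}_c(u,v)$ for the least cost from $u$ to $v$, and $\operatorname{dist}_c(k)$ for that of OD pair $k$.

### 2.2. The Best and Worst-case BRUE

Tolls are chosen from a box $\mathcal A=\{\alpha:\alpha^{\min}\le\alpha\le\alpha^{\max}\}$. The bands are $\varepsilon_k\ge0$, and $\bar\varepsilon=\max\{1,\max_k\varepsilon_k\}$.

**Definition 1** (BRUE). A feasible flow is a BRUE under toll $\alpha$ if, with $c=l(x)+\alpha$,
$$f_p>0\ \Rightarrow\ c(p)\le\operatorname{dist}_c(k)+\varepsilon_k\qquad(p\in\mathcal P_k,\ k\in\mathcal K).$$

Let $v^-$ and $v^+$ be the infimum and supremum of $s(x)$ over all $\alpha\in\mathcal A$ and all BRUE under $\alpha$. If $\mathcal A$ is a single point, these are the Best and Worst-case BRUE values. For a general box, $v^-$ is the value of the risk-prone second-best toll problem. With $\varepsilon=0$ it is the value of the classical second-best toll problem.

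For a parameter $\rho$ with $0\le\rho_p\le\varepsilon_k$ for $p\in\mathcal P_k$, consider the lower-level problem
$$q(\rho,\alpha)\qquad \min_{(f,x)\text{ feasible}}\ \sum_e\int_0^{x_e}l_e(y)\,dy+\alpha^Tx-\rho^Tf .$$
By convexity, its solutions are the flows in which every used route minimizes $c(p)-\rho_p$ over $\mathcal P_k$. Every solution is therefore a BRUE (Di et al., 2013; Eikenbroek et al., 2018, Proposition 1).

### 2.3. Grid-like networks

Let $\mu(u,v)$ be the least number of links between $u$ and $v$ when directions are ignored. Let $\mu_k$ be this distance for OD pair $k$, and let $B(v,r)=\{u:\mu(u,v)\le r\}$. For $c\ge0$, define the largest average cost around $v$ by
$$Mc(v)=\max_{r\ge0}\frac1{|B(v,r)|}\sum_{u\in B(v,r)}\ \sum_{e\text{ incident to }u}c_e .$$

**Assumption 1.** The following conditions hold for fixed integers $\Gamma\ge2$ and $\nu\ge1$.

- **(A1)** Each node has at most $\Gamma$ incident links, and $|B(v,2r)|\le\Gamma|B(v,r)|$ for all $v$ and $r>0$.
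- **(A2)** $\operatorname{dist}_c(u,v)\le\Gamma\mu(u,v)\max\{Mc(u),Mc(v)\}$ for all $u,v$ and all $c\ge0$.
- **(A3)** $l_e(y)=b_e+a_ey^\nu$, where $1\le b_e\le\Gamma$ and $1/\Gamma\le a_e\le\Gamma$. Also, $0\le\alpha^{\min}\le\alpha^{\max}\le\Gamma$.
- **(A4)** Some feasible flow $(f^0,x^0)$ on simple paths has $x^0_e\le\Gamma$ for all $e$, and $\sum_kd_k\mu_k\ge m/\Gamma$.
- **(A5)** $\varepsilon_k\le\Gamma\mu_k$ for all $k$.

*Grid-like* refers to (A1) and (A2). Condition (A2) is a directed form of the pointwise Poincaré inequality of Hajłasz (1996), and it excludes narrow bottlenecks. We verify both conditions for street networks in Section 6.1. Condition (A4) concerns one feasible flow only. We assume no bound on equilibrium link flows.

From now on, Assumption 1 is in force unless stated otherwise. All data are rational, and $I$ is the input length. The letter $C$ denotes constants that depend only on $\Gamma$ and $\nu$ and may change between occurrences. We put $\nu^*=1+1/\nu$.

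We record three consequences. First, (A4) gives $\sum_kd_k\mu_k\le\Gamma m$, and $s(x)\ge m/\Gamma$ for every feasible flow. Second, (A2) with $c\equiv1$ gives a directed $u$–$v$ path with at most $\Gamma^2\mu(u,v)$ links, which we call a *direct path*. Third, the Hardy–Littlewood maximal theorem for doubling measures (Heinonen, 2001, Theorem 2.2) and (A1) give
$$\sum_v(Mc(v))^{\nu^*}\le C\sum_ec_e^{\nu^*}\qquad\text{for all }c\ge0. \tag{1}$$

## 3. Stability of the equilibria

### 3.1. Heavily congested links

Given a cost vector $c$, let $g_e$ be the larger value of $Mc$ at the two ends of $e$. Then $c_e\le g_e$. For a threshold $t>0$, a node is *cold* if $Mc\le t$ there. A link is cold if both its ends are cold, and *hot* otherwise. We write
$$H_t=\{e:g_e>t\},\qquad \Psi(t)=\sum_{e\in H_t}g_e^{\nu^*}.$$
For a BRUE, these notions refer to $c=l(x)+\alpha$.

**Lemma 1.** *Every BRUE under a toll in $\mathcal A$ satisfies*
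$$x_e\le(\Gamma g_e)^{1/\nu},\qquad \sum_ex_e^{\nu+1}\le Cm,\qquad\sum_eg_e^{\nu^*}\le Cm,\qquad\sum_{e\in H_t}g_e\le Cmt^{-1/\nu}.$$

**Proof.** The first bound follows from $x_e^\nu/\Gamma\le c_e\le g_e$. By the BRUE condition,
$$\frac1\Gamma\sum_ex_e^{\nu+1}\le c^Tx\le c^Tx^0+\sum_kd_k\varepsilon_k\le Cm+C\sum_ex_e^\nu .$$
Young's inequality gives the second bound, and (1) gives the third. The fourth follows from $g_e\le g_e^{\nu^*}t^{-1/\nu}$ on $H_t$. □

The lemma also shows that $q(\rho,\alpha)$ is solvable in the walk model. Solve it over the walks with at most $J\ge|V|$ links. The solution is a BRUE, so its costs are bounded independently of $J$. For large $J$, no longer walk can minimize $c(p)-\rho_p$.

The next lemma says that hot links can be bypassed. Let $c^t_e=c_e$ on cold links and $c_e^t=\Gamma t$ on hot links.

**Lemma 2.** *Let $c\ge0$ and $t>0$.*

*(i) If $u$ and $v$ are cold, then $\operatorname{dist}_c(u,v)\le\operatorname{dist}_{c^t}(u,v)$.*

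*(ii) Let $p$ be a walk and $p^0$ a path for the same OD pair. There is a walk $p'$ for that pair with*
$$c(p')\le c^t(p)+2\Gamma g(p^0\cap H_t).$$
*Moreover, $p'$ retains all cold link traversals of $p$, unless every link of $p^0$ is hot.*

**Proof.** Consider a walk between cold nodes that may traverse hot links in either direction. Each maximal run of hot links begins and ends at cold nodes. By (A2), a run of $j$ links can be replaced by a directed path of $c$-cost at most $\Gamma tj$. We obtain a directed walk that retains the cold traversals and whose $c$-cost is at most the original $c^t$-cost. This proves (i).

For (ii), take $p'=p^0$ if $p^0$ has no cold node. Otherwise let $u$ and $v$ be its first and last cold nodes. The links of $p^0$ before $u$ and after $v$ are hot. Walk backward along $p^0$ from $u$ to the origin, then along $p$, and then backward along $p^0$ to $v$. Apply the replacement to this walk, and add the initial and final parts of $p^0$. The cost is at most $c^t(p)+\sum_{e\in p^0\cap H_t}(c_e+\Gamma t)$, which suffices. □

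It follows that hot links account for little travel time in any equilibrium, once the threshold is large compared with the band.

**Lemma 3.** *There is $\gamma\in(0,1]$, depending only on $\Gamma$ and $\nu$, such that every BRUE under a toll in $\mathcal A$ satisfies $\Psi(t)\le Cm(\bar\varepsilon/t)^\gamma$ for all $t>0$.*

**Proof.** By Lemma 1 we may assume $t\ge\bar\varepsilon$. Let $p\in\mathcal P_k$ be a used route with $n_p$ hot traversals, and let $p^0\in\mathcal P_k$ be used by $f^0$. The walk of Lemma 2(ii) satisfies $c(p)\le c(p')+\bar\varepsilon$. If $n_p\ge1$, this gives
$$c(p\cap H_t)\le2\Gamma tn_p+2\Gamma g(p^0\cap H_t).$$
The inequality is trivial if $n_p=0$. Multiplying by $f_pf^0_{p^0}/d_k$ and summing gives
$$\sum_{H_t}c_ex_e\le C\sum_{H_t}(tx_e+g_e).$$
Since $c_e^{\nu^*}\le Cc_e(1+x_e)$, we obtain
$$\sum_{H_t}c_e^{\nu^*}\le C\sum_{H_t}\big(tg_e^{1/\nu}+g_e\big). \tag{2}$$

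Let $\tilde c$ equal $c$ on $H_t$ and zero elsewhere. Then $Mc\le M\tilde c+\Gamma t$, so $Mc\le2M\tilde c$ wherever $Mc>2\Gamma t$. By (1), $\Psi(Kt)$ is at most $C$ times the left side of (2), for every $K\ge2\Gamma$.

A term on the right side of (2) is at most $2g_e^{\nu^*}$. It is at most $2K^{-1/\nu}g_e^{\nu^*}$ if $g_e>Kt$. Hence, with $C_1$ independent of $K$,
$$\Psi(Kt)\le C_1\big(\Psi(t)-\Psi(Kt)\big)+C_1K^{-1/\nu}\Psi(Kt).$$
Choose $K$ with $C_1K^{-1/\nu}\le1/2$. Then $\Psi(Kt)\le\frac{2C_1}{1+2C_1}\Psi(t)$. Iterating from $\Psi(\bar\varepsilon)\le Cm$ proves the lemma. □

### 3.2. Repair by the lower-level problem

Fix an integer *height* $\lambda\ge3\Gamma^2$. In the path model we also require $\lambda\ge\bar\varepsilon$. Put
$$W=3\Gamma\lambda^\nu,\qquad\Lambda=\lambda^{2\nu},\qquad h(y)=\min\{|y|^{\nu+1},\Lambda|y|\}.$$
Note that $W\le\Lambda$ and $9\Gamma^2\le\Lambda$.

Consider a toll $\alpha\in\mathcal A$ and *nominal* link flows $z\in[0,\lambda]^E$, which need not be feasible. Their costs $w=l(z)+\alpha$ lie in $[1,W]^E$. Direct paths and (A5) give
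$$\operatorname{dist}_w(k)+\varepsilon_k\le2\Gamma^2W\mu_k\le\Lambda^2\mu_k/2. \tag{3}$$

**Definition 2** (Defect). The *violation* of a walk $p$ for OD pair $k$ is $\operatorname{viol}(p)=(w(p)-\operatorname{dist}_w(k)-\varepsilon_k)_+$. The *defect* of a flow $(f,x)$ with respect to $(\alpha,z)$ is
$$\sum_pf_p\operatorname{viol}(p)+\sum_eh(x_e-z_e).$$

**Lemma 4.** *If $\tilde x=x-y+y'$ with $0\le y\le x$ and $y'\ge0$, then*
$$\sum_eh(\tilde x_e-z_e)\le C\Big(\sum_eh(x_e-z_e)+w^Ty+\Lambda\|y'\|_1\Big).$$

**Proof.** We have $h(a+b)\le C(h(a)+h(b))$ and $h(y'_e)\le\Lambda y'_e$. If $y_e\le2z_e$, then $h(y_e)\le2^\nu z_e^\nu y_e\le Cw_ey_e$. Otherwise $x_e-z_e\ge y_e/2$, so $h(y_e)\le Ch(x_e-z_e)$. □

A flow of small defect certifies that $z$ is close to an exact BRUE.

**Proposition 5.** *Suppose that a feasible flow $(f,x)$ has defect at most $\beta m$ with respect to $(\alpha,z)$, where $1/\lambda\le\beta\le1$. Define*
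$$\rho_p=\min\{\varepsilon_k,\ w(p)-\operatorname{dist}_w(k)\}\qquad(p\in\mathcal P_k). \tag{4}$$
*Then every solution $(f',x')$ of $q(\rho,\alpha)$ is a BRUE under $\alpha$ and satisfies*
$$\|x'-z\|_1+|s(x')-s(z)|\le C\beta^{1/(\nu+1)^2}m .$$

**Proof.** Since $0\le\rho_p\le\varepsilon_k$, the solution is a BRUE. Every route satisfies $w(p)-\rho_p=\operatorname{dist}_w(k)+\operatorname{viol}(p)$. Therefore
$$w^Tx-\rho^Tf\le w^Tx'-\rho^Tf'+\beta m. \tag{5}$$

Let $c=l(x')+\alpha$, and let $g$ and $H=H_\Lambda$ refer to $c$. Put $c^*_e=c_e$ outside $H$ and $c^*_e=(\Gamma+1)\Lambda$ on $H$. Then $c^*_e\le C\min\{g_e,\Lambda\}$. Let $\pi_k=\min_{p\in\mathcal P_k}(c(p)-\rho_p)$. We claim that, for every $p\in\mathcal P_k$ and every path $p^0$ for $k$,
$$\pi_k\le c^*(p)-\rho_p+3\Gamma g(p^0\cap H). \tag{6}$$

Let $n_p$ be the number of hot traversals of $p$, so that $c^*(p)=c^\Lambda(p)+\Lambda n_p$. The claim is immediate if $n_p=0$. Otherwise take $p'$ from Lemma 2(ii).

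- In the path model, erasing the loops of $p'$ shows that $\pi_k\le c(p')$. Also $\rho_p\le\bar\varepsilon\le\Lambda n_p$.
- In the walk model, $\pi_k\le c(p')-\rho_{p'}$. If $p'$ retains the cold traversals of $p$, then $w(p')\ge w(p)-Wn_p$, so $\rho_{p'}\ge\rho_p-\Lambda n_p$. If every link of $p^0$ is hot, then $\rho_p\le\Gamma\mu_k\le g(p^0\cap H)$.

In each case (6) follows.

Multiply (6) by $f_pf^0_{p^0}/d_k$ and sum. Lemma 1 gives $\sum_Hg_e\le Cm/\lambda^2$, so
$$c^Tx'-\rho^Tf'=\sum_kd_k\pi_k\le(c^*)^Tx-\rho^Tf+Cm/\lambda^2 .$$
Adding (5) and rearranging, we find
$$(c-w)^T(x'-z)\le(c^*-w)^T(x-z)+(c^*-c)^Tz+C\beta m. \tag{7}$$

Let $S=\sum_e|x'_e-z_e|^{\nu+1}$. By (A3), the left side of (7) is at least $S/\Gamma$. On the right side,
$$(c^*-c)^Tz\le C\lambda\sum_Hg_e\le C\beta m .$$
Links with $|x_e-z_e|>\lambda^2$ contribute at most $C\beta m$ to the remaining term, because there $h(x_e-z_e)=\Lambda|x_e-z_e|$. On the other links, $h(x_e-z_e)=|x_e-z_e|^{\nu+1}$. Lemma 1 gives $\sum_e(c^*_e)^{\nu^*}\le Cm$ and $\sum_ew_e^{\nu^*}\le C(m+S)$. Hölder's inequality now yields
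$$S\le C(m+S)^{\nu/(\nu+1)}(\beta m)^{1/(\nu+1)}+C\beta m .$$
This implies first $S\le Cm$, and then $S\le C\beta^{1/(\nu+1)}m$. Finally,
$$\|x'-z\|_1+|s(x')-s(z)|\le C\sum_e\big(1+(x'_e)^\nu+z_e^\nu\big)|x'_e-z_e|\le Cm(S/m)^{1/(\nu+1)}.\qquad□$$

## 4. A multiscale reformulation

We now construct a discrete problem that searches for pairs $(\alpha,z)$ admitting a flow of small defect. Its parameters are
$$L=\lceil\log_2m\rceil,\qquad\eta=\frac1{L\Lambda^8},\qquad\omega=\frac{\eta^2}{m^3},\qquad T_i=\frac{2^i}\eta,\qquad R_i=\frac{T_i}{\eta^3}\quad(0\le i\le L).$$

### 4.1. Cells, legs and chains

At level $0$, every node is a center and forms its own *cell*. The centers of level $i$ are a maximal subset of those of level $i-1$ with pairwise distances at least $2^i$. Assign each cell of level $i-1$ to the level-$i$ center nearest to its own center. The resulting unions are the cells of level $i$.

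Cells of level $i$ have diameter less than $2^{i+2}$. Balls of radius $2^i/3$ around their centers are disjoint. By (A1), for $r\ge1$,
$$\text{a ball of radius }r2^i\text{ meets at most }(2r)^C\text{ cells of level }i. \tag{8}$$

A *leg* of level $i$ is an ordered pair $(Q,Q')$ of level-$i$ cells at distance at most $2T_i$. It represents a part of a trip with cost about $T_i$. Its *options* are as follows.

- For $i=0$, they are the directed walks from the first node to the second with $w$-cost at most $T_0+W$. This includes the empty walk if the nodes coincide.
- For $i\ge1$, they are the pairs $(Q_1,Q_2),(Q_2,Q_3)$ of level-$(i-1)$ legs with $Q_1\subseteq Q$ and $Q_3\subseteq Q'$.

To *expand* a leg is to replace it by an option. A leg is *open* if repeated expansion can turn it entirely into walks. All links obtainable from a level-$i$ leg lie within distance $6T_i$ of any node in its first cell.

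A walk $p$ determines open legs at every level. Regard $w$ as time, and let $p[\theta]$ be the last node reached by time $\theta$. The part of $p$ from $p[jT_i]$ to $p[(j+1)T_i]$ costs at most $T_i+W$, so the cells containing its ends form a leg. Halving the time interval repeatedly gives the *canonical expansion* of this leg into parts of $p$.

An OD pair is *short* if $\mu_k<\eta^{-2}$. Its options are the routes in $\mathcal P_k$ with at most $\mu_k/\eta$ links. Any other pair is *long*, and its level $i$ is defined by $T_i\le\eta\mu_k<2T_i$. Its options are the *chains*
$$(Q_0,Q_1),(Q_1,Q_2),\dots,(Q_{N-1},Q_N),\qquad1\le N\le3/\eta^2,$$
of level-$i$ legs with the origin in $Q_0$ and the destination in $Q_N$. A walk with $w(p)\le\mu_k/\eta$ determines a chain of $\lceil w(p)/T_i\rceil$ open legs. Let $N_k$ be the least length of a chain of open legs.

**Lemma 6.** *(i) Expand a level-$i$ leg $(Q,Q')$ recursively, possibly leaving some legs unexpanded. For any $u\in Q$ and $v\in Q'$, there is a directed $u$–$v$ walk consisting of*

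- *the resulting level-$0$ walks, of total $w$-cost at most $(1+\Lambda^{-7})T_i$;*
- *at most $3\Gamma^2T_j$ links for each unexpanded leg of level $j$;*
- *at most $\Lambda^{-7}T_i$ joining links.*

*(ii) Every long pair of level $i$ satisfies $|N_kT_i-\operatorname{dist}_w(k)|\le\Lambda^{-4}\mu_k$.*

**Proof.** (i) Replace an unexpanded leg by a direct path. If a leg of level $j\ge1$ is expanded into $(Q_1,Q_2),(Q_2,Q_3)$, choose a node in each of these three cells and apply the construction to both halves. Connect the two prescribed endpoints to the first and last chosen nodes by direct paths. This adds at most $8\Gamma^22^j$ links.

At most $2^{i-j}$ legs have level $j$. The number of joining links is therefore at most $8\Gamma^2L2^i\le\Lambda^{-7}T_i$. The level-$0$ walks cost at most $2^i(T_0+W)\le(1+\Lambda^{-7})T_i$.

(ii) By (3), a shortest path determines a chain. Hence $N_kT_i\le\operatorname{dist}_w(k)+\eta\mu_k\le\Lambda^2\mu_k/2$. Conversely, applying (i) to a chain of open legs gives $\operatorname{dist}_w(k)\le(1+2\Lambda^{-6})N_kT_i$. □

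### 4.2. Separating the network

**Lemma 7.** *For each level $i$, we can partition $V$ into a set $X_i$ and sets called cores, such that $|X_i|\le\eta|V|$, distinct cores are more than $3R_i$ apart, and each core has diameter at most $CR_iL/\eta$.*

**Proof.** Start with $U=V$ and pick $v\in U$. Take the smallest multiple $r\ge0$ of $3R_i$ with
$$|B(v,r+3R_i)\cap U|\le(1+\eta)|B(v,r)\cap U|.$$
Since $|V|\le m$, we have $r\le CR_iL/\eta$. Make $B(v,r)\cap U$ a core. Put the rest of $B(v,r+3R_i)\cap U$ in $X_i$, remove both sets from $U$, and repeat. □

Let $X=\bigcup_iX_i$. A link is *frozen* if its tail lies in $X$. On frozen links we fix $z_e=\lambda$ and $\alpha_e=\alpha_e^{\min}$. There are at most $Cm\Lambda^{-8}$ frozen links. By Lemma 1 and Hölder's inequality, every BRUE satisfies
$$\sum_{e\text{ frozen}}x_e\le Cm\Lambda^{-4}. \tag{9}$$

We collect the OD pairs into *groups*. Short pairs with the same origin form a group of level $0$. Long pairs of level $i$ with origins in the same level-$i$ cell form a group of level $i$.

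An *object* is a link (of level $0$), a leg or a group. Its *anchor* is, respectively, its tail, the center of its first cell, or the center of its origin cell. A link is *dead* if it is frozen. A leg or group of level $i$ is dead if the ball of radius $R_i$ around its anchor lies in $X$. All other objects are *live*.

A dead leg can expand only into frozen links, so we can determine in advance whether it is open. For a pair $k$ in a dead group, every link within distance $\mu_k/\eta$ of its origin is frozen.

### 4.3. The discrete problem

An *assignment* specifies the following variables.

- Each live link has a nominal flow $z_e\in\{0,\omega,2\omega,\dots,\lambda\}$ and a toll $\alpha_e\in[\alpha^{\min}_e,\alpha^{\max}_e]$. The toll is a multiple of $\omega$ or equals $\alpha_e^{\max}$.
- Each live leg has a bit that declares whether it is open.
- Each live leg or group $\sigma$ has a *transfer* $y(\sigma,\tau)$ for every live object $\tau$ that can occur in one of its options, for some $w\in[1,W]^E$. Transfers are multiples of $\omega$ in $[0,(m/\eta)^2]$.

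The inflow of a live object is $y(\tau)=\sum_\sigma y(\sigma,\tau)$.

Each option has a *charge* per unit of flow. The charge is $\Lambda$ for every occurrence of a frozen link and $\Lambda T_j$ for every occurrence of a dead leg of level $j$. A route $p$ of a short pair is charged $\operatorname{viol}(p)$ in addition. A chain of length $N$ for a long pair of level $i$ is charged $((N-N_k)T_i-\varepsilon_k)_+$ in addition. Here $N_k$ is calculated from the bits, and the charge is infinite if they admit no chain.

Every live object has a *local cost*.

- For a link $e$, it is $h(y(e)-z_e)$.
- For a leg $\sigma$, it is the least total charge of a distribution of mass $y(\sigma)$ over its options that delivers exactly $y(\sigma,\tau)$ to each live $\tau$.
- For a group, it is defined in the same way, with each member $k$ distributing mass $\hat d_k=\omega\lfloor d_k/\omega\rfloor$ over its options.

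The last two are values of linear programs and are infinite in case of infeasibility. The local cost of a leg is also infinite if its bit disagrees with the bits one level lower or, at level $0$, with $w$.

Let $\Phi$ be the sum of the local costs. If $\Phi$ is finite, all bits are correct, by induction on the level. Let $\hat s(z)$ be $s(z)$ with each link's term rounded down to a multiple of $\omega$.

**Proposition 8.** *In time $I^C\exp((\lambda\log_2m)^C)$ we can find, for every value of $\hat s$, an assignment with that value and least $\Phi$.*

**Proof.** Call two live objects adjacent if both are involved in one local cost. The local cost of an object involves the object itself, the objects that can transfer to it, and those needed to evaluate its options. For a short pair, (3) shows that $\operatorname{dist}_w(k)$ is the least cost of its options. Adjacent objects therefore have anchors at distance at most $40T_j/\eta^2\le R_j$, where $j$ is the smaller of their levels.

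By (8), each object has at most $\eta^{-C}$ variables, each with at most $(m/\eta)^C$ values. A leg or OD pair has at most $\exp(\eta^{-C})$ options. A local cost can thus be evaluated in time $I^C\exp(\eta^{-C})$.

Consider a connected component of the live objects of level at most $i$. Each of its anchors lies within distance $R_i$ of a node outside $X$, hence of a core of level $i$. Distinct cores are more than $3R_i$ apart, so this core is the same throughout the component. By Lemma 7 and (8), the component contains at most $\eta^{-C}$ objects of level exactly $i$.

We process such a component with the variables of all its neighbors fixed. We enumerate the variables of its level-$i$ objects and recurse on the components that remain. The objects involved in a local cost are pairwise adjacent, so no local cost couples two remaining components. We add each local cost when its last object is fixed.

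Each call returns a table that gives the least cost for every value of its contribution to $\hat s$. Tables have $(m/\eta)^C$ entries and are combined by minimizing over pairs of entries. The recursion has depth $L+1$, and $\log_2m\le L\le1/\eta$. The total time is therefore $I^C\exp(\eta^{-C})$. □

The next two propositions show that the discrete problem represents the equilibria faithfully.

**Proposition 9.** *If an assignment has $\Phi\le\beta m$ with $\beta\ge1/\lambda$, then some feasible flow has defect at most $C\beta m$ with respect to its $(\alpha,z)$.*

**Proof.** Fix optimal distributions in the local programs. Start from the options of the OD pairs in live groups. Expand every live leg recursively, choosing options at random in proportion to their masses, and stop at dead legs. By downward induction on the level, every option receives exactly its prescribed mass. In particular, the options put load $y(e)$ on each live link $e$.

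Turn the expanded chains into walks by Lemma 6(i). Send the demand of dead groups and the remainders $d_k-\hat d_k$ along direct paths. This routes all demand on walks. Let $x$ be the link flow, and let $U$ be the total link load not counted in the inflows $y(e)$. It has four sources.

1. Frozen links in options and paths for dead legs contribute at most $C\Phi/\Lambda$, by the charges.
2. Every chain satisfies $NT_i\le\text{charge}+\Lambda^2\mu_k$, by (3) and Lemma 6(ii). The mass-weighted sum of $NT_i$ is thus at most $\Phi+\Gamma\Lambda^2m$. Joining links contribute at most $\Lambda^{-7}$ times this amount.
3. For $k$ in a dead group, the first $\mu_k$ links of any route are frozen. The sum of $d_k\mu_k$ over these pairs is therefore at most $\sum_{e\text{ frozen}}x^0_e$. Their direct paths contribute at most $Cm\Lambda^{-8}$.
4. The remainders contribute at most $\Gamma^2\omega m^3=\Gamma^2\eta^2$.

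Hence $\Lambda U\le C\beta m$. On live links,
$$h(x_e-z_e)\le Ch(y(e)-z_e)+C\Lambda(x_e-y(e)).$$
On frozen links, $h(x_e-z_e)\le\Lambda(x_e+\lambda)$. Thus $\sum_eh(x_e-z_e)\le C\beta m$.

The violations of short options are included in $\Phi$. By Lemma 6, a walk built from a chain has violation at most
$$((N-N_k)T_i-\varepsilon_k)_++\Lambda^{-4}\mu_k+\Lambda^{-7}NT_i,$$
plus $W$ for each traversal counted in $U$. Direct paths have violation at most $W$ per traversal. The total violation is therefore at most $C\beta m$.

This proves the claim in the walk model. In the path model, we also erase the loops in the walks of long pairs. No violation increases, and the $w$-cost erased from a walk $p$ is at most $\operatorname{viol}(p)+\varepsilon_k$. Since
$$\sum_{k\text{ long}}d_k\varepsilon_k\le\lambda\eta^2\sum_kd_k\mu_k\le C\beta m,$$
Lemma 4 completes the proof. □

**Proposition 10.** *Let $(f,x)$ be a BRUE under a toll in $\mathcal A$. Put $t=\lambda^\nu/\Gamma^2$ and*
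$$\Theta=\frac m\lambda+\sum_{e\in H_t}g_e^{1/\nu}\min\{g_e,\Lambda\}.$$
*There is an assignment with*
$$\Phi\le C\Theta\qquad\text{and}\qquad s(x)-C\Psi(t)\le s(z)\le s(x)+C\Theta .$$

**Proof.** By Carathéodory's theorem, we may assume that $f$ uses at most $m+|\mathcal K|\le2m^2$ routes. Let $c$ be the cost vector of the BRUE.

*Step 1: link variables.* Put $z_e=\lambda$ on hot or frozen links. On all other links $x_e\le(\Gamma t)^{1/\nu}\le\lambda$, and we round $x_e$ up to obtain $z_e$. Round the tolls up on live links. Since $l_e(\lambda)\ge\Gamma t$, we have $w\ge c^t$. On cold live links, $w_e\le c_e+C\eta$.

On hot links, both $x_e$ and $\lambda$ are at most $Cg_e^{1/\nu}$, and $W\le C\min\{g_e,\Lambda\}$. Therefore
$$\sum_{e\in H_t}\big(Wx_e+W\lambda+h(x_e-z_e)\big)\le C\Theta. \tag{10}$$
A cold frozen link contributes at most $\Lambda\lambda$ to $\sum_eh(x_e-z_e)$ and to $s(z)$. A cold live link contributes at most $C\eta$ to $\sum_eh(x_e-z_e)$ and to $s(z)-s(x)$. Hence
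$$\sum_eh(x_e-z_e)\le C\Theta,\qquad s(z)\le s(x)+C\Theta .$$
The lower bound on $s(z)$ holds because $z_e\ge x_e$ on cold links and $x_el_e(x_e)\le Cg_e^{\nu^*}$ on hot links.

*Step 2: violations.* Let $p\in\mathcal P_k$ be used, with $|p|$ traversals, of which $n_p$ are hot or frozen. Suppose that $p$ has a cold node. Let $u$ and $v$ be the first and last ones, and let $\tilde p$ be the part of $p$ between them. All traversals outside $\tilde p$ are hot, so
$$w(p)\le c(\tilde p)+Wn_p+C\eta|p|.$$
The BRUE condition, Lemma 2(i) and $w\ge c^t$ give
$$c(\tilde p)-\varepsilon_k\le\operatorname{dist}_c(u,v)\le\operatorname{dist}_w(u,v)\le\operatorname{dist}_w(k)+\Gamma^2Wn_p .$$
The last step uses direct paths from $u$ to the origin and from the destination to $v$. Thus $\operatorname{viol}(p)\le CWn_p+C\eta|p|$. This bound is immediate if $p$ has no cold node. By (9), (10) and Lemma 1, the defect of $f$ is at most $C\Theta$.

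*Step 3: shortening and rounding.* Move the flow on every route with $w(p)>\mu_k/\eta$ to a direct path. By (3), such a route has $w(p)\le2\operatorname{viol}(p)$, and its replacement has no larger violation. The added link load is at most $\Gamma^2\eta w^Tx\le Cm\Lambda^{-7}$.

Next, round each route flow up or down to a multiple of $\omega$, so that pair $k$ has total flow $\hat d_k$. This changes the total load and the total violation by at most $2m^2\omega m/\eta=2\eta$. Call the result $(\hat f,\hat x)$. Lemma 4 and (9) give
$$\sum_p\hat f_p\operatorname{viol}(p)+\sum_eh(\hat x_e-z_e)\le C\Theta,\qquad\sum_{e\text{ frozen}}\hat x_e\le Cm\Lambda^{-4}. \tag{11}$$

*Step 4: the assignment.* Give all bits their correct values. Each route of a short pair is an option. Each route of a long pair determines a chain with canonical expansions. Discard the dead groups and everything below a dead leg. The remaining masses define the transfers and feasible solutions of the local programs. The transfers are multiples of $\omega$ and are at most $\Gamma m\cdot2m/\eta\le(m/\eta)^2$.

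Only frozen traversals have been discarded, so $y(e)=\hat x_e$ on live links. By (11), the local costs of links, the violation charges of short pairs and the charges for frozen links total at most $C\Theta$. By Lemma 6(ii), the additional charge of the chain determined by $p$ is at most $\operatorname{viol}(p)+2\Lambda^{-4}\mu_k$. These charges also total at most $C\Theta$.

It remains to bound the charges for dead legs. The retained dead legs of one route correspond to non-overlapping time intervals. If an interval of length $T_j$ ends by time $w(p)$, the corresponding part of $p$ costs at least $T_j-W\ge T_j/2$. It thus contains at least $T_j/(2W)$ traversals, all frozen. The other intervals lie within the last leg of the chain and have total length at most $\eta\mu_k$. These charges therefore total at most
$$2\Lambda W\sum_{e\text{ frozen}}\hat x_e+\Lambda\eta\Gamma m\le Cm/\lambda .\qquad□$$

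## 5. Global approximation and network design

Theorem 11 is our main result.

**Theorem 11.** *Let Assumption 1 hold, in either the path model or the walk model. Let $0<\delta\le1/2$, and let $v$ be either $v^-$ or $v^+$. A deterministic algorithm with running time*
$$I^C\exp\big((\bar\varepsilon\log_2m/\delta)^C\big)$$
*returns a toll $\alpha\in\mathcal A$ and a vector $z$ with the following properties.*

*(i) $|s(z)-v|\le\delta v$.*

*(ii) With $\rho$ given by (4), every solution $(f',x')$ of $q(\rho,\alpha)$ is an exact BRUE under $\alpha$ for the original bands. It satisfies $|s(x')-v|\le\delta v$ and $\|x'-z\|_1\le\delta m$.*

**Proof.** Let $\beta>0$ be small. For every BRUE, Lemma 3 bounds the quantities in Proposition 10 by
$$\Theta+\Psi(t)\le m/\lambda+2\Psi(t)\le Cm(\bar\varepsilon/\lambda)^\gamma .$$
Choose an admissible height $\lambda\ge1/\beta$ that is a sufficiently large constant multiple of $(\bar\varepsilon/\beta)^{1/\gamma}$, rounded up. Then every BRUE under every allowed toll has an assignment with $\Phi\le\beta m$ and $|s(z)-s(x)|\le\beta m$.

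Use Proposition 8 to minimize $\hat s$ among the assignments with $\Phi\le\beta m$. The result satisfies
$$s(z)\le v^-+(\beta+\omega)m .$$
By Propositions 9 and 5, every solution of $q(\rho,\alpha)$ is a BRUE with
$$\|x'-z\|_1+|s(x')-s(z)|\le C\beta^{1/(\nu+1)^2}m .$$
Also $s(x')\ge v^-$. Since $\omega\le\beta$, both $s(z)$ and $s(x')$ are within $C\beta^{1/(\nu+1)^2}m$ of $v^-$. For $v^+$, we maximize $\hat s$ and reverse the comparisons.

Finally, $v\ge m/\Gamma$, so it suffices to take $\beta=(\delta/C)^{(\nu+1)^2}$. Then $\lambda\le(\bar\varepsilon/\delta)^C$, which gives the running time. □

The algorithm specifies the exact BRUE through $\rho$ and approximates its link flows. It does not list its route flows.

The running time above depends on the largest band. For minimization in the walk model, this dependence can be removed.

**Theorem 12.** *Let Assumption 1 hold in the walk model, so that $\varepsilon_k$ may be as large as $\Gamma\mu_k$. For $v=v^-$, the conclusions of Theorem 11 can be achieved in time $I^C\exp(C_\delta(\log_2m)^C)$, where $C_\delta$ depends only on $\Gamma$, $\nu$ and $\delta$.*

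**Proof.** Choose $\beta$ as before, and let $J=\lceil C/\beta\rceil$ with $C$ sufficiently large. Define heights by $\lambda_1=J$ and $\lambda_{j+1}=\lambda_j^4$. Let $t_j$, $\Lambda_j$ and $\Theta_j$ be the corresponding quantities for a given BRUE. Since $t_{j+1}\ge\lambda_j\Lambda_j$, splitting the sum that defines $\Theta_j$ at $t_{j+1}$ gives
$$\Theta_j\le\Psi(t_j)-\Psi(t_{j+1})+Cm/\lambda_j .$$
By Lemma 1, the differences sum to at most $Cm$. Hence $\Theta_j\le Cm/J$ for some $j\le J$. At that height, Proposition 10 gives an assignment with $\Phi\le\beta m$ and $s(z)\le s(x)+\beta m$.

Run the minimization at all $J$ heights, and keep the result with the least $s(z)$. In the walk model, Propositions 5 and 9 need no relation between $\lambda$ and $\bar\varepsilon$. The rest of the proof of Theorem 11 therefore applies. □

We next consider the NDP with a budget. Each link has an explicit finite list of *settings*. A setting specifies $a_e$, $b_e$, $\alpha_e$ and a construction cost. A *design* selects one setting per link, with total construction cost within the budget. This covers lane additions and the choice of a limited number of toll locations.

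**Corollary 13.** *Suppose that Assumption 1 holds for every selection of settings and that some design exists. Let $v^-$ be the infimum of $s(x)$ over all designs and their BRUE. Theorems 11 and 12 hold for this $v^-$, in their respective route models, with a design in place of the toll. The budget is not exceeded.*

**Proof.** All estimates are uniform over the settings. Replace the toll variable of each live link by its setting, and give frozen links a cheapest setting. In Proposition 10, keep the given settings on live links. This respects the budget. The bounds $\Gamma t\le w_e\le W$ hold on frozen links for every setting, so the estimate for $\Phi$ and the upper estimate for $s(z)$ are unchanged.

In Proposition 8, round each local cost up to a multiple of $\omega$. There are at most $CLm^2$ objects, so this adds at most $Cm/\lambda$ to $\Phi$. Index the tables by both $\hat s$ and the rounded cost, up to $\beta m$, and store the least construction cost. The tables still have $(m/\eta)^C$ entries. Choose the least $\hat s$ among the entries within budget. □

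## 6. Illustrative examples

### 6.1. Street networks

Divide a square of integer side $n$ into unit blocks. A *street network* with constant $\Gamma_0$ is a directed network drawn in this square such that:

- each block contains between $1$ and $\Gamma_0$ nodes;
- each node has at most $\Gamma_0$ incident links, each of Euclidean length at most $\Gamma_0$;
- from any node to any other node in the same or a touching block, there is a directed path of at most $\Gamma_0$ links.

Links may be one-way and may cross.

**Proposition 14.** *Street networks satisfy (A1) and (A2), with $\Gamma$ depending only on $\Gamma_0$.*

**Proof.** In this proof, constants depend only on $\Gamma_0$. For $u\ne v$, the distance $\mu(u,v)$ is within constant factors of $1+\|u-v\|$. Hence $|B(u,r)|$ is within constant factors of $\min\{1+r,n\}^2$. This gives (A1).

For (A2), put $r=1+\|u-v\|$. Choose a point $\xi$ uniformly from the part of the square within distance $r$ of $u$, which has area at least $r^2/C$. Follow the segments from $u$ to $\xi$ and from $\xi$ to $v$ block by block, and erase loops. This gives a directed path within distance $C$ of the two segments.

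A node at distance $j$ from $u$ is that close to the first segment only if $j\le r+C$ and $\xi$ lies in a sector of angle at most $C/(1+j)$. This has probability at most $C/(1+j)$. The nodes with $2^i\le1+j<2^{i+1}$ lie in a ball around $u$ with at most $C4^i$ nodes. Their links thus contribute at most $C2^iMc(u)$ to the expected cost. The second segment is treated in the same way around $v$. Summing over $2^i\le Cr$ proves (A2). □

For example, the two-way $n\times n$ grid with demand $n^{-3}$ between every ordered pair of distinct nodes satisfies (A4). Routing first along a row and then along a column gives link flows at most $1$. This instance has order $n^4$ OD pairs, and typical trips have order $n$ links.

The BRUE range need not shrink as a street network grows. Divide an even two-way grid into disjoint sets of $2\times2$ nodes, each with unit demand between two opposite corners. Give the two links of one route latency $1+x$ and those of the other route latency $2+x$. Give all remaining links latency $10+x$, and set all bands to $3$.

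No BRUE in the path model uses the remaining links. Indeed, when they are unused, every route through them lies strictly outside the band. The BRUE that avoid them thus form a nonempty, open and closed subset of the BRUE set. That set is connected for separable, continuous, convex and strictly increasing latencies (Eikenbroek et al., 2018, Theorem 10).

With flow $y$ on its first route, each pair has total travel time $4y^2-6y+6$, and the BRUE condition is $1/4\le y\le1$. The mean travel time therefore ranges from $3.75$ to $4.75$ for every grid size, while the Wardrop value is $4$.

### 6.2. Hard instances

For the Worst-case BRUE, we can drop neither the approximation nor the geometry.

**Proposition 15.** *Consider the path model without tolls, with $\nu=1$, all bands equal to $27$, and a sufficiently large fixed $\Gamma$.*

*(i) Computing $v^+$ exactly is NP-hard under Assumption 1.*

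*(ii) If (A1) and (A2) are omitted, approximating $v^+$ within a factor $1\pm\delta$ is NP-hard for some fixed $\delta>0$.*

**Proof.** Consider maximizing $\sum_{ij}J_{ij}\xi_i\xi_j$ over $\xi_i\in\{-1,1\}$, on a graph with edge signs $J_{ij}\in\{-1,1\}$. This is NP-hard on subgraphs of the two-layer square grid (Barahona, 1982). With all signs negative it is equivalent to Max-Cut, which is APX-hard on cubic graphs (Alimonti and Kann, 2000). In both cases, degrees are at most $5$.

Delete isolated vertices. Replace each edge by a path of three edges with signs $J_{ij},1,1$. This adds a known constant to the optimum. The new graph has girth at least $9$, and a greedy procedure properly colors its edges with $6$ colors.

For each vertex $i$, create an OD pair with unit demand and two routes $i^+$ and $i^-$. For each edge $ij$, create two shared links. If $J_{ij}=1$, each is shared by routes of equal sign. Otherwise, each is shared by routes of opposite sign. Every route visits its shared links in increasing order of color, with private links before, between and after them. All these links have latency $1+x$.

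These links contain no other route for a pair. A route that switched owners would trace a nontrivial closed trail of at most $6$ edges in the signed graph, contrary to the girth. Each route costs at most $6\cdot2+5\cdot3=27$, so every split of the demands is a BRUE.

Let route $i^\pm$ carry $(1\pm\xi_i)/2$, where $\xi_i\in[-1,1]$. The total travel time is convex in $\xi$, so it has a maximizer with all $\xi_i\in\{-1,1\}$. At such points the private links contribute a constant, and the two shared links of $ij$ contribute $5+J_{ij}\xi_i\xi_j$. Hence $v^+$ equals the signed optimum plus a known constant.

For (i), place the nodes of each gadget at the corresponding position of the two-layer grid. Add a two-way square grid, and attach every gadget node in both directions to a nearby grid node. For (ii), add instead a directed cycle through all nodes. Give the added links latency $55+x$. By the connectedness argument of Section 6.1, no BRUE uses them.

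Both networks satisfy (A3)–(A5), and the first is a street network. This proves (i). In (ii), both $v^+$ and the maximum cut are proportional to the number of vertices, up to constant factors. A relative error $\delta$ in $v^+$ thus gives a relative error $O(\delta)$ in the maximum cut. □

## 7. Conclusion

Under Assumption 1 and with polylogarithmic bands, the Best and Worst-case BRUE can be approximated globally in quasi-polynomial time. The same holds for risk-prone toll pricing and budgeted network design, including the Wardrop case. The proof combines a coarse description of long trips with a stability estimate for the lower-level problem that is independent of the network size.

Three questions remain open. We evaluate the worst case for any given toll, but we do not solve the risk-averse problem of minimizing it over all tolls. For bands proportional to trip length, our quasi-polynomial bound covers only minimization in the walk model. Finally, we do not know whether the running time can be made polynomial for fixed accuracy.
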